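# The Price of Transportable Representations under Unconfounded Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is transportable if the source data and a selection diagram determine the distribution of the label, given the representation, in an unseen target domain. We ask how much accuracy this requirement costs, however the representation is found or certified. The *price* of a diagram is the supremum of the ratio between the worst-case error of the best transportable representation and that of the best classifier, both allowed to randomize.

We consider a binary label, finite features, and a shared causal diagram in which the freely shifting variables are unconfounded features and all other mechanisms are transportable. Suppose that some stable feature is a common child of the label, the shifted features, and their parents. We prove that the price is then exactly 1, 2, or ∞, and that a graphical test tells which. In the last case, a classifier can have error at most ε in every target while every transportable representation has worst-case error at least 1/2 − ε.

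If, in addition, the shifted features are children of the label and none is an ancestor of another, we determine how fast the price grows. When their stable parents take at most $n$ values, it is $\Theta(n^\rho)$, for an integer $\rho$ computed greedily from the diagram. The lower bounds also apply to α-IRM, multi-domain calibration, and balanced-rate classification once the sources linearly span the possible targets.

## 1 Introduction

Knight [12] distinguished decisions whose odds can be calculated from decisions whose odds cannot. For the second kind, Wald [22] proposed judging a rule by its worst case. Prediction in a domain from which no data is available is a decision of the second kind, and causal transportability theory [17] suggests two approaches to it. One can coarsen the features until the odds become calculable, or one can minimize the worst-case error directly.

Jalaldoust and Bareinboim [9] take the first route. They call a representation $\mathbf R$ transportable when the target score $\mathbb E_{P^*}[Y\mid\mathbf R]$ is determined by the sources. They give a sufficient graphical criterion for this property and relate it to invariance across the sources. Domain generalization then becomes a search for an accurate transportable representation. The second route is developed in [10].

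The first route might be improved by a stronger criterion, by representations tailored to the source distributions, by randomization, or by a better search. This paper asks where all such improvements must stop.

Invariant predictors are known to be worst-case optimal under suitable conditions [14, 19, 21] and to be suboptimal in particular examples [11, 14, 21]. We optimize over *all* transportable representations and measure the remaining loss for each diagram. Under Assumption 1 below, we obtain three results.

- **(Section 2)** For diagrams with a readout (Def. 5), the price of transportability is 1, 2, or ∞ (Thm. 1). When it is infinite, transportable representations can be nearly useless on problems that admit nearly perfect classification.
- **(Section 3)** For one-layer diagrams (Def. 6) with a readout, we find the exact exponent of the price (Thm. 2). The lower bound comes from nonlocal games, and a linear code matches it.
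- **(Section 4)** When the sources span the possible targets, the lower bounds hold for every method that enforces source invariance (Cor. 1).

**Preliminaries.** We use the framework of [9]. The variables are $\mathbf V=\mathbf X\cup\{Y\}$, with $Y\in\{0,1\}$ and all supports finite. The source structural causal models (SCMs) $\mathcal M^1,\dots,\mathcal M^T$ and the target $\mathcal M^*$ share a causal diagram $\mathcal G$ and have positive distributions. The selection diagram records the sets $\Delta_{ij}$ of variables whose mechanisms may differ between domains $i$ and $j$. A c-component is a connected component of the bidirected part of $\mathcal G$.

The variables in $\Delta_*:=\bigcap_{i=1}^T\Delta_{*i}$ are called *shifted*, and the others *stable*. Every shifted variable takes at least two values.

## 2 The Price of Transportability

The following assumption is in force throughout.

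**Assumption 1 (Unconfounded shifts).** *The label is stable, no bidirected edge touches a shifted variable, and every c-component of stable variables is disjoint from $\Delta_{*i}$ for some source $i$.*

This covers every Markovian selection diagram in which some source shares the label's mechanism with the target. It also allows confounding among stable variables. The target factorizes as

$$P_\sigma(\mathbf v)=\kappa(\mathbf v)\prod_{V\in\Delta_*}\sigma_V(v\mid \mathbf{pa}_V). \tag{1}$$

Here $\kappa(\mathbf v)$ is the probability of the stable part of $\mathbf v$ under the intervention that sets the shifted part. It is the product of the c-factors of the stable c-components, and each of these is identifiable from a source that shares it [20].

The sources thus determine $\kappa$ and leave the tables $\sigma_V$ free, so the compatible targets are exactly the $P_\sigma$ with positive $\sigma$. We call $\sigma$ a *strategy*. We allow it to have zeros, which changes no supremum below. An *instance* of a diagram is a choice of supports and of a positive $\kappa$ generated by an SCM with that diagram.

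**Definition 1 (Transportable representation).** *Let $\xi$ be an independent seed, uniform on $[0,1]$. A representation $\mathbf R=\phi(\mathbf X,\xi)$ is transportable if a single function $l_\phi$ satisfies $\mathbb E[Y\mid\mathbf R]=l_\phi(\mathbf R)$ almost surely in every compatible target.* □

This is Definition 5 of [9], with the seed as an extra isolated feature. Our upper bounds use the seed, and our lower bounds hold with or without it.

**Example 1 (Beyond graphical criteria).** Let $Y$ be a fair bit with a shifted binary child $W$. A stable feature $Z$ equals $Y$ flipped with probability $\varepsilon_W$, where $0<\varepsilon_0<\varepsilon_1<1/2$. Following Hardt et al. [7], obtain $R$ from $Z$ by adding noise when $W=0$, so that the total flip probability is always $\varepsilon_1$. Then $R$ is transportable and has error $\varepsilon_1$.

The same $\phi$ is not transportable for other noise rates. Hence no criterion that sees only $\phi$ and the diagram, such as Theorem 1 of [9], can certify it. □

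We give the learner all representations of this kind, and compare with the best classifier overall.

**Definition 2 (Price).** *For an instance, let*

$$\mathcal R_{\rm mm}=\inf_h\sup_\sigma P_\sigma\big(h(\mathbf X,\xi)\ne Y\big),\qquad \mathcal R_{\rm tr}=\inf_{\phi\text{ transportable}}\ \inf_h\sup_\sigma P_\sigma\big(h(\phi(\mathbf X,\xi))\ne Y\big).$$

*The price of a diagram is the supremum of $\mathcal R_{\rm tr}/\mathcal R_{\rm mm}$ over its instances.* □

**Example 2 (Accuracy without transportability).** Let $Y$ be a fair bit and let $Q$ be an independent stable feature, uniform on $\mathbb Z_n$. The shifted variables are $W_1\in\{0,1\}$, with parents $Y,Q$, and $W_2\in\mathbb Z_n$, with parents $Y,W_1$. A stable feature $Z$ equals an erasure symbol $\bot$ if $W_1=0$ and $W_2=Q$. Otherwise it equals $Y$.

To cause an erasure, $W_2$ must guess $Q$ without help. So the classifier $1[Z=1]$ has error at most $1/(2n)$ in every target.

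Let $P_\emptyset$ arise from the constant strategy $(W_1,W_2)=(1,0)$. For each $q$, let $P_q$ arise from $W_1=1[Q\ne q]$ and $W_2=q\cdot1[W_1=0]$. Then

$$\tilde P=\sum_{q}P_q-(n-1)P_\emptyset \tag{2}$$

is a probability distribution under which $W_1=0$ and $W_2=Q$ always hold, so that $\mathbf X$ is independent of $Y$.

No strategy produces $\tilde P$. However, the joint law of a transportable score and the label is the same under all strategies here (Lemma 2). By Eq. 2, it is also the same under $\tilde P$. Every transportable representation therefore has error $1/2$. Lemma 1 allows $\kappa$ to be made positive at an arbitrarily small loss. □

We now identify the diagrams in which such a failure can occur.

**Definition 3 (Exposed, passive, and active variables).** *For a shifted variable $V$, let $\mathbf I(V)$ be the set of stable features among its parents. A shifted variable feeds $V$ if it equals $V$ or has a directed path to $V$ through shifted variables only. Let $\bar{\mathbf I}(V)$ be the union of $\mathbf I(V')$ over all $V'$ that feed $V$.*

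*We call $V$ exposed if it is fed by a child of $Y$. Let $\mathbf I_0$ be the intersection of $\mathbf I(W)$ over the exposed $W$, or the set of all stable features if none is exposed. We call $V$ passive if it is not exposed and $\bar{\mathbf I}(V)\subseteq\mathbf I_0$, and active otherwise.* □

In words, an exposed variable can react to the label, directly or through other shifted variables. A passive variable reacts only to features that every exposed variable also sees.

**Definition 4 (Nested diagram).** *A diagram is nested if:*

- *(N1) $\bar{\mathbf I}(V)=\mathbf I(V)$ for every active $V$;*
- *(N2) the sets $\mathbf I(V)$ of the active variables form a chain under inclusion;*
- *(N3) no active variable is an ancestor of $Y$.* □

**Definition 5 (Readout).** *A readout is a stable feature whose parents include $Y$, every shifted variable, and every parent of a shifted variable.* □

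An image rendered from a label and a list of attributes is a typical readout. A readout can be added to any diagram as a new sink, and doing so does not affect nestedness.

**Theorem 1 (Trichotomy).** *Consider a diagram that satisfies Assumption 1 and has a readout.*

1. *If it is nested and every active variable is a child of $Y$, its price is 1.*
2. *If it is nested and some active variable is not a child of $Y$, its price is 2.*
3. *If it is not nested, its price is infinite. For every $\varepsilon>0$, it has an instance with $\mathcal R_{\rm tr}\ge1/2-\varepsilon$ in which a deterministic classifier has error at most $\varepsilon$ in every compatible target.*

*The upper bounds in parts 1 and 2 do not need the readout.* □

Proofs are deferred to Appendix A. By Lemma 1, the gap in part 3 survives all sufficiently small perturbations of the stable mechanisms.

**Example 3 (Theorem 1 illustrated).** Let $V,W$ be shifted and $Q$ stable, with edges $Y\to W$ and $Q\to V$, and add a readout. The price is 2. Adding the edge $Q\to W$ makes $V$ passive and lowers the price to 1. Adding $V\to Y$ instead violates (N3) and makes the price infinite. Example 2 violates (N1). □

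## 3 Growth of the Price

An infinite price is approached as the supports grow. We determine the rate when each shifted feature is generated from the label and from stable features that no shift affects.

**Definition 6 (One-layer diagram and its exponent).** *A diagram with $m\ge1$ shifted variables is one-layer if all of them are children of $Y$ and none is an ancestor of another.*

*Set $\mathbf D_0=\emptyset$ and $d_0=0$. For $j=1,\dots,m$, let $W_j$ be a shifted variable $W$, not yet chosen, that minimizes*

$$\min_{0\le i<j}\big(d_i+|\mathbf I(W)\setminus\mathbf D_i|\big). \tag{3}$$

*Let $d_j$ be the minimum value, and let $\mathbf D_j=\mathbf D_{j-1}\cup\mathbf I(W_j)$. The exponent of the diagram is $\rho=|\mathbf D_m|-d_m$.* □

In words, $\rho$ public symbols suffice to let each $W_j$ recover everything seen by $W_1,\dots,W_{j-1}$. The next theorem shows, in particular, that $\rho$ does not depend on how ties are broken.

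**Theorem 2 (Exact exponent).** *Consider a one-layer diagram that satisfies Assumption 1, and let $n\ge\max(m,2)$.*

1. *If every variable in $\mathbf D_m$ takes at most $n$ values, then $\mathcal R_{\rm tr}\le(2n)^\rho\,\mathcal R_{\rm mm}$.*
2. *Suppose there is a readout, and let $\varepsilon>0$. There is an instance in which every variable in $\mathbf D_m$ takes $n$ values, and in every compatible target:*
   - *one fixed deterministic classifier has error at most $\frac12\,3^m n^{-\rho}+\varepsilon$;*
   - *every classifier based on a transportable representation has error at least $1/2-\varepsilon$.*

*Thus, for a fixed diagram with a readout, the price over the instances of part 1 is $\Theta(n^\rho)$. The instances of part 2 have supports of size polynomial in $n$.* □

**Example 4 (Exponents).**

- If each of $m$ shifted variables has one private stable feature as a parent, then $\rho=m-1$.
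- If there are $m\ge2$ stable features and each shifted variable sees all but a different one, then $\rho=1$.
- If the sets $\mathbf I(W)$ are $\{A\},\{B\},\{A,B,C\},\{A,B,D\}$, then $(d_1,\dots,d_4)=(1,1,2,2)$ and $\rho=2$. □

## 4 Consequences for Data-Driven Transportability

A representation is *source invariant* if $\mathbb E[Y\mid\mathbf R]$ is the same function of $\mathbf R$ in all sources [9, Def. 10].

**Corollary 1 (Price of invariance).** *Under Assumption 1, suppose every source has the form $P_\sigma$ and every compatible target is a linear combination of the sources. Then a representation is source invariant if and only if it is transportable. The lower bounds of Theorems 1 and 2 then hold for all source-invariant representations.* □

Every instance admits such a finite set of sources, because the distributions $P_\sigma$ lie in a finite-dimensional space.

### 4.1 On Jalaldoust and Bareinboim [9]

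The α-IRM constraint of [9] is equivalent to source invariance (their Proposition 1). Exactly balanced-rate classifiers [9, Sec. 3.4] and scores calibrated in every source [23] are also source invariant. In the instances of Theorem 2(2), with spanning sources, all three have error at least $1/2-\varepsilon$, even on the sources.

The original IRM constraint [4], with the 0–1 loss, behaves differently. It accepts any classifier whose error in each source is below half the smaller class probability, since the identity is then optimal on that classifier's output. For $\rho\ge1$, large $n$, and small $\varepsilon$, it accepts the accurate classifier of Theorem 2(2). Strengthening IRM to α-IRM can therefore remove every useful solution.

### 4.2 On Kühne et al. [14], Veitch et al. [21], and Kamath et al. [11]

These are the closest earlier comparisons between invariance and worst-case optimality. Kühne et al. study the stable blanket, an invariant subset of features. They give conditions for its optimality, and counterexamples without those conditions. Veitch et al. do likewise for counterfactually invariant predictors. Kamath et al. give an example in which the IRM solution is not worst-case optimal.

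A counterexample for feature subsets leaves open whether a richer representation closes the gap, as happens in Example 1. Theorems 1 and 2 bound all transportable representations at once, and give the size of the gap from the diagram.

### 4.3 On the origins of the proof techniques

Our games use the obstructions behind Bell's inequality [6] and Pearl's instrumental inequality [16]. The boxes of Lemma 4(a) generalize the Popescu–Rohrlich box [18], and it is known that no-signalling boxes are signed mixtures of classical strategies [1, 2]. The largest gap between no-signalling and classical values for two players with separate inputs is studied in [3].

Lemma 7 iterates the ROC-intersection argument of Hardt et al. [7] along a nested information structure in the sense of Ho and Chu [8]. The link between equalized odds and robustness appears in [15, 21]. The code in Theorem 2 is an index code [5], obtained by the algebraic method of [13].

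## 5 Conclusions

For unconfounded shifts with a readout, insisting on a transportable score costs nothing, costs a factor of two, or can reduce nearly perfect accuracy to chance. For one-layer diagrams, we also found the exact exponent of the loss. No better criterion or search procedure can avoid these bounds.

The results concern exact transportability, a binary label, finite features, and the worst choice of stable mechanisms. We have not treated confounded shifts, classified diagrams without a readout, or found the exponent beyond one layer.

## A Proofs

### A.1 Calibrated scores

In this appendix $\kappa$ may have zeros. A *score* $\Psi\in[0,1]$ is a function of $(\mathbf X,\xi)$, described by its conditional laws $\nu_{\mathbf x}$. Put $\Lambda^\sigma_y=\sum_{\mathbf x}P_\sigma(\mathbf x,y)\,\nu_{\mathbf x}$. Call $\Psi$ *calibrated* if

$$(1-t)\,\Lambda_1^\sigma(dt)=t\,\Lambda_0^\sigma(dt)\qquad\text{for every }\sigma. \tag{4}$$

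Suppose $\kappa$ is positive and $\phi$ is transportable. Then $\Psi=l_\phi(\mathbf R)$ satisfies Eq. 4 for positive $\sigma$, and hence for all $\sigma$ by continuity. The rule $1[\Psi>1/2]$ is the best classifier based on $\mathbf R$ in every target. Conversely, a calibrated score is itself a transportable representation. Therefore

$$\mathcal R_{\rm tr}=\inf_{\Psi\text{ calibrated}}\ \max_\sigma\ \mathbb E_\sigma\min(\Psi,1-\Psi).$$

We take this formula as the definition when $\kappa$ has zeros. Expectations are affine in each row of each table, so their maxima over $\sigma$ are attained at deterministic strategies.

**Lemma 1.** *For fixed supports, $\mathcal R_{\rm tr}$ is lower semicontinuous in $\kappa$. The worst-case error of any classifier is continuous in $\kappa$, and so is $\mathcal R_{\rm mm}$.*

*Proof.* Errors are Lipschitz in $\kappa$, uniformly over classifiers and strategies. This gives the second statement.

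For the first, let $\kappa_s\to\kappa$. Along a subsequence, choose calibrated scores whose worst-case errors tend to $\liminf\mathcal R_{\rm tr}(\kappa_s)$ and whose finitely many laws $\nu_{\mathbf x}$ converge weakly on $[0,1]$. For each $\sigma$, both Eq. 4, tested against continuous functions, and the expectation of $\min(t,1-t)$ pass to the limit. □

It thus suffices to prove the lower bounds for a $\kappa$ with zeros. Mixing a little uniform noise into every stable mechanism then gives an instance.

**Lemma 2.** *If $\Psi$ is calibrated, the law of $(\Psi,Y)$ does not depend on the tables of the exposed variables.*

*Proof.* Let $W$ be a shifted child of $Y$, and change rows of $\sigma_W$ in which $Y=1$. By Eq. 1, $\Lambda_0$ is unchanged. By Eq. 4, $\Lambda_1$ is unchanged on $[0,1)$. Its total mass $P(Y=1)$ is also unchanged, since $W$ is not an ancestor of $Y$. So $\Lambda_1$ is unchanged. Rows with $Y=0$ are symmetric.

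Next let $W$ have a shifted parent $W'$ for which the claim holds. Change one row of $\sigma_W$, say a row in which $W'=w'$. Without affecting the law, we may first make $W'$ a constant other than $w'$. That row is then never used. Changing rows one at a time, and inducting along shifted paths, completes the proof. □

### A.2 Games

Let $Z$ be the readout. In this subsection all other stable variables, including $Y$, are independent and uniform. Write $\mathbf u$ for their values and $\mathbf a$ for the values of the shifted variables. Supports that we do not specify are $\{0,1\}$.

A *game* consists of a set $\mathbf K$ of stable parents of shifted variables, whose value $\mathbf q$ is the *question*, together with a winning condition on $(\mathbf q,\mathbf a)$. The set $\mathbf K$ may contain $Y$. The *value* $\omega$ is the largest winning probability of a strategy.

A strategy has the *behaviour* $\beta_\sigma(\mathbf a\mid\mathbf u)=\prod_V\sigma_V$. A *box* is a conditional distribution $N(\mathbf a\mid\mathbf u)$ that is an affine combination of behaviours, with negative coefficients allowed. A box is *masked* if its marginal on the non-exposed variables does not depend on $\mathbf u$.

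**Lemma 3.** *Suppose a game has a masked box $N$ that always wins and depends on $\mathbf u$ only through $\mathbf q$.*

1. *If $Y\notin\mathbf K$, some mechanism for $Z$ gives $\mathcal R_{\rm tr}\ge1/2$, while $1[Z=1]$ has worst-case error at most $\omega/2$.*
2. *Whether or not $Y\in\mathbf K$, the price is at least $1/\omega$.*

*Proof.* Fix any mechanism for $Z$ and any masked box $N'=\sum_s\lambda_s\beta_{\sigma_s}$. Let $P_{N'}=\sum_s\lambda_sP_{\sigma_s}$, which is a probability distribution. We first show that $\mathcal R_{\rm tr}$ is at least the Bayes error of $P_{N'}$.

Let $\Psi$ be calibrated. In each $\sigma_s$, replace every exposed variable by the constant 0. By Lemma 2, this preserves the law of $(\Psi,Y)$. It also preserves the behaviour of the non-exposed variables, because they have no exposed parents.

After the replacement, the affine combination equals the non-exposed marginal of $N'$ times a point mass. Since $N'$ is masked, this is an ordinary average of constant strategies. Hence the error of $1[\Psi>1/2]$ under $P_{N'}$ is at most its worst-case error, as claimed.

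For part 1, let $Z=\bot$ on a win and $Z=Y$ otherwise. Under $P_N$ the features are independent of $Y$, so the Bayes error is $1/2$. The error of $1[Z=1]$ is $\frac12P_\sigma(\text{win}\mid Y=1)$. This is at most $\omega/2$, because a strategy can use its rows for $Y=1$ under both labels.

For part 2, let $Z=Y$, except that on a win $Z$ is flipped with probability $p$. Predicting $Z$ shows that $\mathcal R_{\rm mm}\le p\omega$. Let $N'$ be $(1-\delta)N$ plus $\delta$ times the uniform distribution on the $A$ possible values of $\mathbf a$. This is a masked box. If $p\le(1-p)\delta/A$, then predicting $Z$ is Bayes optimal under $P_{N'}$, so $\mathcal R_{\rm tr}\ge p(1-\delta)$. Apply Lemma 1 and let $\delta\to0$. □

Let $\mathbf J\subseteq\Delta_*$ be a set of *members* with values in $\mathbb Z_L$, and let $f$ map questions to $\mathbb Z_L$. The *sum game* is won when $\sum_{V\in\mathbf J}a_V=f(\mathbf q)$ and all other shifted variables equal 0.

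**Lemma 4.** *Suppose $\mathbf J$ contains an exposed variable. The uniform distribution $N(\cdot\mid\mathbf q)$ on the winning answers of the sum game is a masked box in either of the following cases.*

- *(a) Every variable in $\mathbf K$ is a parent of some member.*
- *(b) $\mathbf K=\{Q\}$, and there is a path $Q\to V_1\to\dots\to V_s\to V$ with $s\ge1$, where $V$ is a member and $V_1,\dots,V_s$ are shifted non-members.*

*Proof.* Under $N$, any proper subset of the members is jointly uniform, so the masking condition holds.

We construct averages of behaviours $\beta_\emptyset$ and $\beta_{\mathbf q}$ such that $\beta_{\mathbf q}$ agrees with $N$ at the question $\mathbf q$ and with $\beta_\emptyset$ at every other question. Then

$$N=\beta_\emptyset+\sum_{\mathbf q}(\beta_{\mathbf q}-\beta_\emptyset).$$

Under $\beta_\emptyset$, members answer independently and uniformly. Non-members answer 0, except that $V_1,\dots,V_s$ answer 1 in case (b).

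For $\beta_{\mathbf q}$, average over a uniformly drawn winning answer $\mathbf a$ for $\mathbf q$. Each variable gives its coordinate of $\mathbf a$, with the following exceptions.

- In case (a), a member whose parents in $\mathbf K$ disagree with $\mathbf q$ gives a fresh uniform answer.
- In case (b), $V_1=1[Q\ne q]$, and $V_2,\dots,V_s$ copy their predecessors. The member $V$ gives a fresh uniform answer when $V_s=1$.

At any question other than $\mathbf q$, at least one member answers afresh. The members are then jointly uniform, as required. □

**Lemma 5.** *Let $\pi_1,\dots,\pi_j$ be maps defined on a finite set $\Omega$, and let $L\ge9|\Omega|^2$. There is an $f:\Omega\to\mathbb Z_L$ with the following property. If $f$ agrees on $B\subseteq\Omega$ with a function of the form $\sum_i g_i\circ\pi_i$, then $|B|\le2\sum_i|\pi_i(B)|$.*

*Proof.* Choose $f$ uniformly at random. If $B$ violates the inequality, at most $L^{|B|/2}$ functions on $B$ have the stated form. So $f$ agrees with one of them with probability at most $L^{-|B|/2}\le(3|\Omega|)^{-|B|}$. The sum over all nonempty $B$ is at most $\sum_{b\ge1}3^{-b}<1$. □

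### A.3 Nested diagrams

**Lemma 6.** *Suppose (N1) and (N2) hold and there is an active variable. Then:*

1. *$\mathbf I_0=\mathbf I(W_0)$ for some exposed $W_0$;*
2. *$\mathbf I_0\subseteq\mathbf I(V)$ for every active $V$, strictly if $V$ is not exposed;*
3. *every parent of a passive variable is passive or lies in $\mathbf I_0$;*
4. *no passive variable is a descendant of an active one.*

*Proof.* If no variable were exposed, all would be passive. So (N2) gives part 1. Part 2 is immediate for exposed $V$. A non-exposed active $V$ has $\mathbf I(V)=\bar{\mathbf I}(V)\not\subseteq\mathbf I(W_0)$, so (N2) gives the strict inclusion. Part 3 follows from Definition 3. By part 3, a directed path from an active $V$ to a passive variable would meet $\mathbf I_0\subseteq\mathbf{Pa}_V$, creating a cycle. □

**Lemma 7.** *If the diagram is nested and every active variable is a child of $Y$, then $\mathcal R_{\rm tr}=\mathcal R_{\rm mm}$.*

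*Proof.* Only $\mathcal R_{\rm tr}\le\mathcal R_{\rm mm}$ needs proof. If no variable is active, no table in Eq. 1 involves $y$. Then $P(Y=1\mid\mathbf X)$ is a calibrated score that is optimal in every target.

Otherwise, order the active variables $W_1,\dots,W_k$ by inclusion of $\mathbf I(\cdot)$, breaking ties topologically. By (N1), the active parents of $W_j$ precede it.

*Histories.* A history $\eta$ at level $j\le k$ assigns values to the passive variables, to $\mathbf I(W_j)$, and to $W_1,\dots,W_{j-1}$. Together with $y$, it determines the parents of $W_j$. A history at level $k+1$ is a full assignment $\mathbf x$. Write $\eta'\succ(\eta,w)$ if $\eta'$ extends $\eta$ to the next level with $W_j=w$.

Let $\mu_y(\eta)$ be the probability of $Y=y$ and of the stable values in $\eta$, under an intervention on $\Delta_*$ that agrees with $\eta$. It does not depend on the values given to $W_j,\dots,W_k$, since $Y$ and $\mathbf I(W_j)$ are parents of all of them. Hence $\mu=(\mu_0,\mu_1)$ satisfies

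$$\mu(\eta)=\sum_{\eta'\succ(\eta,w)}\mu(\eta')\qquad\text{for every }w. \tag{5}$$

Let $\mathcal Z(\eta)$ be the convex set of $z\in\mathbb R^2$ for which some $[0,1]$-valued $g$ satisfies

$$\sum_{\mathbf x\text{ extending }\eta}g(\mathbf x)\,\kappa(\mathbf x,y)\prod_{i\ge j}\sigma_{W_i}(w_i\mid\mathbf{pa}_{W_i})=z_y\qquad\text{for all }y\text{ and }\sigma.$$

Let $\mathcal Z(\eta,w)$ be the Minkowski sum of $\mathcal Z(\eta')$ over $\eta'\succ(\eta,w)$. The row of $\sigma_{W_j}$ in use is fixed by $(\eta,y)$ and sums to one, so $\bigcap_w\mathcal Z(\eta,w)\subseteq\mathcal Z(\eta)$. By Eq. 5 and backward induction, $\mathcal Z(\eta)$ and each $\mathcal Z(\eta,w)$ contain $0$ and $\mu(\eta)$.

*Equalizing a classifier.* Fix a classifier that predicts 1 with probability $h(\mathbf x)$. Set $F(\mathbf x)=h(\mathbf x)\kappa(\mathbf x,0)$ and $G(\mathbf x)=h(\mathbf x)\kappa(\mathbf x,1)$, and define

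$$F(\eta)=\max_w\sum_{\eta'\succ(\eta,w)}F(\eta'),\qquad G(\eta)=\min_w\sum_{\eta'\succ(\eta,w)}G(\eta').$$

By Eq. 5, $0\le F\le\mu_0$ and $0\le G\le\mu_1$. We claim that some $z\in\mathcal Z(\eta)$ has $z_0\le F(\eta)$ and $z_1\ge G(\eta)$. This is clear at level $k+1$. At a lower level there are two cases.

If $G\mu_0\le F\mu_1$, take $z=(G/\mu_1)\mu$, or $z=0$ when $\mu_1=0$.

Otherwise, rescale the axes so that $\mu=(1,1)$, which gives $G>F$. For each $w$, induction gives $z\in\mathcal Z(\eta,w)$ with $z_0\le F$ and $z_1\ge G$. Put

$$\lambda=\frac{G-F}{z_1-z_0}\in(0,1],\qquad \lambda'=F-\lambda z_0\ge0 .$$

Then $(F,G)=\lambda z+\lambda'\mu$, and $\lambda+\lambda'=G+\lambda(1-z_1)\le1$. By convexity, $(F,G)$ lies in every $\mathcal Z(\eta,w)$ and hence in $\mathcal Z(\eta)$. This proves the claim.

*The score.* Apply the claim to each level-one history $c$, and combine the resulting functions into one randomized classifier $g$. Let $\pi(c)$ be the product of the passive tables, which does not involve $y$ by Lemma 6. The probability of history $c$, prediction 1, and label $y$ is $\pi(c)z_y(c)$. For prediction 0 it is $\pi(c)(\mu_y(c)-z_y(c))$.

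The probability of $Y=1$ given $c$ and the prediction is therefore free of $\sigma$. It defines a calibrated score whose error is at most that of $g$, and so at most

$$\sum_c\pi(c)\big(F(c)+\mu_1(c)-G(c)\big). \tag{6}$$

This expression is largest for some deterministic passive tables. These make the passive variables functions of $\mathbf I_0$. If the earlier active variables also act deterministically, $W_j$ can reconstruct its history from $\mathbf I(W_j)$ and $Y$. Let it play a maximizer in the definition of $F$ when $Y=0$, and a minimizer in the definition of $G$ when $Y=1$.

Under this strategy, the error of $h$ equals Eq. 6. So the worst-case error of the score is at most that of $h$. □

### A.4 Proof of Theorem 1

**Upper bounds.** Part 1 is Lemma 7.

For part 2, add an edge from $Y$ to every active variable. The new diagram is acyclic by (N3). By Lemma 6, it is nested with the same active variables. Mark its quantities with $+$. It allows more strategies, so Lemma 7 gives

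$$\mathcal R_{\rm tr}\le\mathcal R^+_{\rm tr}=\mathcal R^+_{\rm mm}.$$

Given a strategy $\sigma^+$, let $\sigma^y$ always use its rows for the label $y$. This is a strategy of the original diagram, and $P_{\sigma^y}$ agrees with $P_{\sigma^+}$ on $\{Y=y\}$. The error of any classifier under $\sigma^+$ is thus at most the sum of its errors under $\sigma^0$ and $\sigma^1$. Hence $\mathcal R^+_{\rm mm}\le2\mathcal R_{\rm mm}$.

**Values of sum games.** To bound the value of a sum game, fix a deterministic strategy and the values of all uniform stable variables outside $\mathbf K$. On a win the non-members equal 0, so we may substitute 0 for them in the members' tables. We do this in each sum game below.

**Lower bound in part 2.** Suppose first that some exposed $V$ is not a child of $Y$. Use the sum game with $\mathbf J=\{V\}$, $\mathbf K=\{Y\}$, $L=2$, and $f(y)=y$. Lemma 4(b) applies. After the substitution, $V$ does not depend on $y$, so $\omega\le1/2$.

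Otherwise, every exposed variable is a child of $Y$ and some active $V$ is not exposed. By Lemma 6, there is a $Q\in\mathbf I(V)\setminus\mathbf I(W_0)$. No edge joins $V$ and $W_0$: the edge $W_0\to V$ would expose $V$, and $V\to W_0$ would violate (N1).

Use $\mathbf J=\{W_0,V\}$ and $\mathbf K=\{Y,Q\}$, with $Q\in\mathbb Z_n$, $L=n$, and $f(y,q)=yq$. Lemma 4(a) applies. The answers have the form $w(y)$ and $v(q)$, and both labels win only if $q=w(1)-w(0)$. So $\omega\le(n+1)/(2n)$.

In both cases Lemma 3(2) shows that the price is at least 2.

**Part 3.** We distinguish three cases. In each, $n$ can be taken arbitrarily large, and Lemma 1 then gives the stated instances.

*Case A: there are a shifted $V$, an exposed $W$ (possibly equal to $V$), and a $Q\in\bar{\mathbf I}(V)$ that is a parent of neither.*

If $V$ is exposed, take $W=V$. If it is not, then $W$ does not feed $V$. In either case Lemma 4(b) applies to $\mathbf J=\{V,W\}$ and $\mathbf K=\{Q\}$, with $Q\in\mathbb Z_n$ and $f(q)=q$. After the substitution the members' answers are constants, so $\omega\le1/n$. Apply Lemma 3(1).

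*Case B: Case A does not hold, and (N2) fails.*

Choose active $V_1,V_2$ with $Q_1\in\mathbf I(V_1)\setminus\mathbf I(V_2)$ and $Q_2\in\mathbf I(V_2)\setminus\mathbf I(V_1)$.

If the pair can be chosen to include an exposed variable, do so and put $\mathbf J=\{V_1,V_2\}$. An edge between them would have an exposed head, which gives Case A.

If the pair cannot be so chosen, then $\mathbf I(W)$ is comparable with $\mathbf I(V)$ for every exposed $W$ and active $V$. In particular, $\mathbf I_0=\mathbf I(W_0)$ for some exposed $W_0$. Each $\bar{\mathbf I}(V_i)$ has an element outside $\mathbf I_0$, and this element is a parent of $V_i$ because Case A fails. Comparability gives $\mathbf I_0\subseteq\mathbf I(V_1)\cap\mathbf I(V_2)$, so $Q_1,Q_2\notin\mathbf I_0$. Put $\mathbf J=\{W_0,V_1,V_2\}$. An edge from $V_i$ to another member would give Case A, and an edge $W_0\to V_i$ would expose $V_i$.

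Either way, $\mathbf J$ contains an exposed variable and has no internal edge, and no member has both $Q_1$ and $Q_2$ as parents. Let $\mathbf K=\{Q_1,Q_2\}$, each with $n$ values. Take $f$ from Lemma 5 for the two coordinate projections. Lemma 4(a) applies.

After the substitution, the members' sum has the form $g_1(q_1)+g_2(q_2)$. So at most $4n$ questions are won, and $\omega\le4/n$. Apply Lemma 3(1).

*Case C: Case A does not hold, and (N2) holds.*

We first check (N1). Suppose $V$ is active and $Q\in\bar{\mathbf I}(V)\setminus\mathbf I(V)$. Since Case A fails, $V$ is not exposed and $Q\in\mathbf I_0$. Since $V$ is active, some $Q'\in\bar{\mathbf I}(V)$ lies outside $\mathbf I(W)$ for an exposed $W$. Since Case A fails, $Q'\in\mathbf I(V)$. Then $\mathbf I(V)$ and $\mathbf I(W)$ are incomparable, contradicting (N2).

The diagram is not nested, so (N3) fails. Take a directed path from an active variable to $Y$, and let $V$ be the last active variable on it. By Lemma 6, the rest of the path is stable. By acyclicity, $V$ is not exposed, so there is a $Q\in\mathbf I(V)\setminus\mathbf I(W_0)$. By (N1), $V$ is not a parent of $W_0$.

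Let $V\in\{0,\frac12,1\}$ and $Q,W_0\in\mathbb Z_n$, and choose the stable mechanisms as follows.

- The variables on the path between $V$ and $Y$ copy $V$, and $Y$ equals 1 with probability given by that value.
- The readout is $Z=\bot$ if $W_0=Q$ and all shifted variables other than $V,W_0$ equal 0. Otherwise $Z=Y$.
- All remaining stable variables, including $Q$, are independent and uniform.

Fix a deterministic strategy and the uniform variables other than $Q$. The set $\mathbf I(W_0)\subseteq\mathbf I(V)$ contains neither $Q$ nor a descendant of $V$. On an erasure, $W_0$ is therefore a function of $Y$ alone, so at most two values of $Q$ can lead to an erasure. The error of $1[Z=1]$ is at most $2/n$.

Now let $\Psi$ be calibrated. Let $\Lambda_y(q,v,w)$ be the measure $P(\Psi\in\cdot\,,Y=y\mid Q=q)$ when $V=v$, $W_0=w$, and the other shifted variables are 0. By Lemma 2, the sum $\sum_q\Lambda_y(q,v(q),w)$ is independent of $w$ for every function $v(\cdot)$.

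Fix $q$ and $y$. Choose $v(q)=\frac12$, and $v(q')=1-y$ for $q'\ne q$. All terms with $q'\neq q$ vanish, so

$$\Lambda_y(q,\tfrac12,0)=\Lambda_y(q,\tfrac12,q).$$

The right side does not depend on $y$, because there $Z=\bot$ and $Y$ is a fair bit independent of the features. Under the constant strategy with $V=\frac12$ and all other shifted variables 0, the score is therefore independent of the fair bit $Y$. Hence $\mathcal R_{\rm tr}\ge1/2$. □

### A.5 Proof of Theorem 2

Write $\mathbf I_j=\mathbf I(W_j)$ and $\mathbf D=\mathbf D_m$. At step $j$, every remaining variable has value at least $d_j$ in Eq. 3. The one new term at step $j+1$ is also at least $d_j$. Hence $0=d_0\le d_1\le\dots\le d_m$.

**Upper bound.** By Bertrand's postulate, there is a prime $p$ with $n<p\le2n$. Embed the support of each $Q\in\mathbf D$ in $\mathbb F_p$. To each $Q\in\mathbf D_j\setminus\mathbf D_{j-1}$ we assign a vector $b_Q\in\mathbb F_p^{d_m}$ whose first $d_j$ entries are free and whose other entries are zero.

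We claim that the free entries can be chosen so that, for every $j$, the vectors $\{b_Q:Q\in\mathbf I_j\}$ span the first $d_j$ coordinates.

Fix $j$ and a coordinate $1\le r\le d_j$. Let $i<j$ be the largest index with $d_i<r$. The $r$-th entry of $b_Q$ is free exactly when $Q\notin\mathbf D_i$. By Eq. 3,

$$|\mathbf I_j\setminus\mathbf D_i|\ge d_j-d_i\ge d_j-r+1 .$$

A subset of $\{1,\dots,d_j\}$ with least element $r$ has at most $d_j-r+1$ elements. Hall's theorem therefore matches the coordinates $1,\dots,d_j$ to distinct elements of $\mathbf I_j$ along free entries.

The corresponding $d_j\times d_j$ determinant is a nonzero multilinear polynomial in the free entries. The product of these $m$ determinants has degree at most $m<p$ in each entry, so it is nonzero at some point over $\mathbb F_p$. This proves the claim.

Consider the linear code

$$\mathcal C=\big\{(\langle b_Q,s\rangle)_{Q\in\mathbf D}:s\in\mathbb F_p^{d_m}\big\},$$

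which has dimension $d_m$. If a codeword vanishes on $\mathbf I_j$, then $s_1=\dots=s_{d_j}=0$, so it vanishes on $\mathbf D_j$. Let $M$ be the coset of $\mathcal C$ that contains the value of $\mathbf D$. Then $M$ takes at most $p^\rho$ values, and $(M,\mathbf I_j)$ determines $\mathbf D_j$.

Add $M$ as a stable feature with parents $\mathbf D$, and make $M$ and all of $\mathbf D_j$ parents of $W_j$. The new diagram is acyclic, because $\mathbf D$ has no shifted ancestors in a one-layer diagram. It satisfies the hypotheses of Lemma 7. Since $M$ is a function of $\mathbf X$, the available scores and classifiers are unchanged, while the set of strategies grows. Marking the new quantities with $+$, we get $\mathcal R_{\rm tr}\le\mathcal R^+_{\rm tr}=\mathcal R^+_{\rm mm}$.

Given a strategy $\sigma^+$ and a coset $c$, define a strategy $\sigma^c$ of the original diagram. Each $W_j$ assumes $M=c$, decodes $\mathbf D_j$ from $\mathbf I_j$, and follows $\sigma^+$. It acts arbitrarily if decoding fails. Then $P_{\sigma^c}$ agrees with $P_{\sigma^+}$ on $\{M=c\}$.

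The error of any classifier under $\sigma^+$ is thus at most the sum of its errors under the $\sigma^c$. Hence $\mathcal R^+_{\rm mm}\le p^\rho\,\mathcal R_{\rm mm}\le(2n)^\rho\,\mathcal R_{\rm mm}$.

**Lower bound.** Let $\mathbf K=\mathbf D$, with $n$ values for each variable. Let each $W_i$ take values in $\mathbb Z_L^m$, where $L=9n^{2|\mathbf D|}$.

In coordinate $j$, play the sum game with members $W_1,\dots,W_j$ and question $\mathbf D_j$. Take its function $f_j$ from Lemma 5 for the projections onto $\mathbf I_1,\dots,\mathbf I_j$. The whole game is won when all $m$ coordinates are won.

Lemma 4(a) gives a winning box for each coordinate. A coordinatewise product of behaviours is a behaviour, so the product of these boxes is a box. It always wins, and it is masked because every shifted variable is exposed.

Fix a deterministic strategy and a label. Let $B$ be the set of questions won, and let $B[\mathbf S]$ be its projection onto $\mathbf S\subseteq\mathbf D$. We prove by induction that

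$$|B[\mathbf D_j]|\le3^j\,n^{d_j}. \tag{7}$$

This is clear for $j=0$. For $1\le i\le j$, let $i'<i$ attain the minimum in Eq. 3 for $W_i$. The induction hypothesis gives

$$|B[\mathbf I_i]|\le|B[\mathbf D_{i'}]|\cdot n^{|\mathbf I_i\setminus\mathbf D_{i'}|}\le3^{i-1}n^{d_i}\le3^{i-1}n^{d_j}.$$

On $B[\mathbf D_j]$, the function $f_j$ is a sum of functions of $\mathbf I_1,\dots,\mathbf I_j$. By Lemma 5,

$$|B[\mathbf D_j]|\le2\sum_{i=1}^j3^{i-1}n^{d_j}\le3^jn^{d_j}.$$

This proves Eq. 7. Taking $j=m$ gives $\omega\le3^mn^{-\rho}$.

Lemmas 3(1) and 1 now give an instance with the required classifier and with $\mathcal R_{\rm tr}\ge1/2-\varepsilon$. All shifted variables are exposed, so by Lemma 2 each calibrated score has the same error in all targets. The lower bound therefore holds in every compatible target. □

### A.6 Proof of Corollary 1

The identity $\mathbb E_P[Y\mid\mathbf R]=l(\mathbf R)$ states that $\mathbb E_P[(Y-l(\mathbf R))\,g(\mathbf R)]=0$ for every bounded measurable $g$. This condition is linear in $P$. If it holds in all sources, it holds in their span, and hence in every compatible target. Conversely, each source is itself a compatible target. □
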